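\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{cov}}
\newcommand{\PA}{\mathrm{PA}}
\newcommand{\step}[1]{\smallskip\noindent\textbf{Step #1}.}
\def\eop{\hfill$\Box$}

\begin{document}

\title{\Large\textbf{How Many Change Points Can a Test\\ of a Directed Edge Tolerate?}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how far stationarity can be relaxed when testing an edge of a nonlinear directed acyclic graph (DAG) from $N$ subjects observed at $T$ time points. The mechanisms are $s$-smooth functions of $p$ conditioning variables, and are constant on at most $M$ unknown time segments of length at least $L$. We prove a lower bound on the detectable signal, and construct a test that matches it up to a constant for all $N\ge2$, $T$, $M$ and $L$. Not knowing the change points is free if $s<p/2$, costs a logarithmic factor if $s=p/2$, and costs a power of $T/(ML)$ if $s>p/2$. In the last case, with $N$ and $L$ fixed, the parametric rate is attainable if and only if $M=O(\sqrt T)$, although $T^{1-p/(4s)}$ known change points could be accommodated. The $\sqrt T$ barrier persists whatever the functional form of the edge, even if the mechanisms are analytic and the errors are known to be standard normal.
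\end{abstract}

\noindent{\bf Key Words:} Change points; Directed acyclic graph; Hypothesis testing; Minimax lower bound; Non-stationary time series.

\section{Introduction}

In brain connectivity studies and time-course genomic experiments, directed edges are inferred from several subjects who are each followed over time. For such data, Shi, Zhou and Li (2021) developed a doubly robust test of an edge in a nonlinear additive noise DAG. Their test detects signals of order $(NT)^{-1/2}$ up to a logarithm. Their theory is bidirectional, in that it does not matter whether the number of subjects $N$ or the number of time points $T$ diverges. It assumes stationarity, which becomes harder to defend as the recording gets longer. In their Appendix A.5, they outline an extension to piecewise stationary data, and argue that change points can be located fast enough for the test to act as though they were known. They leave a full study open. Their reasoning is natural for a few pronounced changes, but it does not say what happens when the changes are many and some are brief or faint.

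One line of related work concerns independent and identically distributed (i.i.d.) data. With $n$ observations and $s$-smooth functions of $p$ variables, the rate $\max\{n^{-1/2},n^{-4s/(4s+p)}\}$ governs quadratic functionals (Bickel and Ritov, 1988), expected conditional covariances (Robins et al., 2008, 2009), and the error variance (Shen et al., 2020). Aronow and Lopatto (2026) study design densities without smoothness, which we do not treat. Jin, Mackey and Syrgkanis (2025) show that an additive noise structure can sometimes be used to improve on doubly robust rates. In all these works the nuisance functions do not change.

Another line concerns non-stationary data. Huang et al.\ (2020) learn causal graphs whose mechanisms change. Wieck-Sosa, Haddad and Ramdas (2025) test conditional independence from a non-stationary series, under a product rate condition on time-varying regression estimators. M\"uller and Stadtm\"uller (1999) and Hao, Niu and Xiao (2021) estimate the error variance around a mean sequence with unknown jumps and no random covariates. For quadratic functionals of a sparse normal mean vector, an elbow at the square root of its length is known (Collier, Comminges and Tsybakov, 2017). Without covariates, however, a second subject makes change points harmless, because subtracting one subject from the other removes them all. This fails for nonlinear mechanisms, since the two subjects have different covariate values. We know of no earlier detection boundary for that situation.

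Here we test whether an edge is absent throughout the recording, when the distribution is constant on at most $M$ unknown segments of length at least $L$. No minimum jump size is assumed. We make three contributions.

First, we show that the detection boundary is of order
\begin{equation}\label{eq:rate}
\rho=\max\left\{\frac1{\sqrt{NT}},\ \left(\frac{MS}{N^2T^2}\right)^{\frac{2s}{4s+p}}\right\},
\qquad
S=\begin{cases}1,& s<p/2,\\ 1+\log\Lambda,& s=p/2,\\ \Lambda^{1-p/(2s)},& s>p/2,\end{cases}
\end{equation}
where $\Lambda=T/(ML)$. With known change points, $S$ is replaced by one. So $S$ measures the price of not knowing them, and the price is paid when the mechanisms are \emph{smooth}. The lower bound hides the edge behind bursts of random position, duration and shape.

Second, we attain $\rho$ with an explicit statistic that estimates neither the change points nor the mechanisms. It allows unknown error distributions, an unknown and changing law of the conditioning variables, and $\beta$-mixing observations.

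Third, we show that, for fixed $N$ and $L=1$, no edge can be detected at the parametric rate once $M/\sqrt T\to\infty$, whatever its form and however smooth the mechanisms. Subjects and time points are therefore not interchangeable without stationarity.

Section \ref{sec:form} sets up the problem, Section \ref{sec:test} describes the test, and Section \ref{sec:theory} states the results. The proofs are in the Appendix.

\section{Problem Formulation}\label{sec:form}

\subsection{DAG model}

At each time $t$, the variables $X_1,\ldots,X_d$ follow an acyclic additive noise model,
\[
X_l=f_{l,t}(X_{\PA_{l,t}})+\varepsilon_l,\qquad l=1,\ldots,d,
\]
where $\PA_{l,t}$ is the parent set of node $l$, and the errors are independent with mean zero. The graph, the functions and the error laws may all depend on $t$.

Fix two nodes $j$ and $k$. To isolate the effect of non-stationarity, we suppose that a valid conditioning set is given. This is a set $\mathcal M\ni k$ that at all times contains the parents of $j$, and contains neither $j$ nor its descendants. Write
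\[
Y=X_j,\qquad V=X_k,\qquad Z=X_{\mathcal M-\{k\}}\in\R^p,
\]
where $p\ge1$ is fixed. Our test uses only these variables, and in our lower bounds $d=p+2$.

\subsection{Hypotheses and signal strength}

We test
\[
H_0:\ k\notin\PA_{j,t}\text{ for all }t,\qquad\text{versus}\qquad H_1:\ k\in\PA_{j,t}\text{ for some }t.
\]
Fix a transformation $h$, put $A=h(V,Z)$, and let $q_t$ be the density of $Z$ at time $t$. With the subscript $t$ referring to the law at time $t$, we measure the signal by
\[
\Delta=\frac1T\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\int\Cov_t(A,Y\mid Z=z)\,q_t(z)^2\,dz.
\]
Here $\Delta_t$ is the measure $I(j,k|\mathcal M;\cdot)$ of Shi, Zhou and Li (2021), evaluated at $h(V,Z)q_t(Z)$. Weighting by the density follows Powell, Stock and Stoker (1989). Under $H_0$, $Y$ is a function of $Z$ plus an error independent of $(V,Z)$, so $\Delta=0$.

\subsection{Piecewise stationary observational data}

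We observe $O_{i,t}=(Z_{i,t},V_{i,t},Y_{i,t})$ for $i=1,\ldots,N$ and $t=1,\ldots,T$. Let $M$ and $L$ be positive integers with $ML\le T$. We impose the following structure.
\begin{enumerate}[({B}1)]
\item The $N$ trajectories $(O_{i,1},\ldots,O_{i,T})$ are i.i.d.
\item The set $\{1,\ldots,T\}$ splits into at most $M$ intervals, called segments, of at least $L$ points each, such that the law of $O_{i,t}$ is constant on each segment.
\end{enumerate}
The segments are common to the subjects, as in a task-evoked experiment, and are unknown. Throughout, we write $n=NT$ and $\gamma=p/(2s)$, where $s>0$ is the smoothness index in (C1) below. Note that $2s/(4s+p)=1/(2+\gamma)$, and that $\rho\le1$ because $S\le\Lambda$.

\section{Testing Procedure}\label{sec:test}

\subsection{The main idea}

We compare observations from \emph{different} subjects that are close in both $Z$ and time, so that serial dependence causes no bias. Longer time lags supply more pairs, but more of those pairs straddle a change point. We handle this in two ways.

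First, we split the dependence on $Z$ into frequency bands, and allow longer lags in the higher bands, where a smooth function has little energy. This is a hyperbolic truncation, a device also used by Robins et al.\ (2008).

Second, in each band we regress on the lag and keep the intercept, with time arranged on a circle. The regression is due to M\"uller and Stadtm\"uller (1999), and its circular form to Hao, Niu and Xiao (2021). It removes the bias from all changes between sufficiently long segments.

\subsection{Test statistic and $p$-value}

Fix a real, even Schwartz function $\varphi$ on $\R^p$ whose Fourier transform equals one on the unit ball and vanishes outside the ball of radius two. Let $\varphi_r(z)=2^{rp}\varphi(2^rz)$, $D_0=\varphi_0$, and $D_r=\varphi_r-\varphi_{r-1}$ for $r\ge1$. For an integer $\ell\ge1$, let
\[
w_\ell(u)=\frac{4\ell-2-6u}{\ell(\ell+1)},\qquad u=0,\ldots,\ell-1,
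\]
and $w_\ell(u)=0$ otherwise. Direct summation gives
\begin{equation}\label{eq:w}
\sum_u w_\ell(u)=1,\qquad\sum_u u\,w_\ell(u)=0,\qquad|w_\ell(u)|\le4/\ell.
\end{equation}
Let $R$ be the largest integer with $4^{Rs}\rho\le1$. For $r=0,\ldots,R$, set
\[
\ell_r=\max\left\{L,\lceil4^{rs}\rho T/M\rceil\right\}\le T,\qquad W_r(t,t')=w_{\ell_r}\{(t'-t)\bmod T\}.
\]
With $\kappa_{t,t'}=\sum_{r=0}^RW_r(t,t')D_r$, our statistic is
\[
\widehat\Delta=\frac1{2N(N-1)T}\sum_{i\ne i'}\sum_{t,t'}\kappa_{t,t'}(Z_{i,t}-Z_{i',t'})(A_{i,t}-A_{i',t'})(Y_{i,t}-Y_{i',t'}).
\]
The $p$-value is $\min\{1,C_0^2\rho^2/\widehat\Delta^2\}$, where $C_0$ is the constant in Theorem \ref{thm:upper}. The test takes $M$, $L$, $s$ and the constant $K$ below as inputs. It is designed to attain the rate, and its constants are conservative.

\section{Bidirectional Theory}\label{sec:theory}

For $U\in\{1,A,Y,AY\}$, let $F_t^U(z)=q_t(z)\E_t(U\mid Z=z)$. Norms and inner products of functions of $z$ are taken under Lebesgue measure. We assume that the following hold for all $t$ and all four choices of $U$, with a constant $K$.
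\begin{enumerate}[({C}1)]
\item $F_t^U\in L_2(\R^p)$, and $\|D_r*F_t^U\|_2\le K2^{-rs}$ for all $r\ge0$.
\item $q_t(z)\E_t(U^4\mid Z=z)\le K$ for all $z$.
\item $\sum_{u=1}^{T-1}u\beta(u)\le K$, where $\beta(u)$ is the maximum over $t$ of the total variation distance between the law of $(O_{1,t},O_{1,t+u})$ and the product of its marginals.
\end{enumerate}
Condition (C1) places the density of $Z$ and the density-weighted regressions in a ball of the Besov space $B^s_{2,\infty}$. Condition (C2) bounds the density and the moments. Condition (C3) is weaker than the mixing condition in Theorem 2 of Shi, Zhou and Li (2021), and is automatic for bounded $T$. Let $\mathcal P$ be the set of laws from Section \ref{sec:form} that satisfy (C1)--(C3), and let $\mathcal P_0$ be the subset where $H_0$ holds.

All our lower bounds use only the following submodel.

\begin{example}[Gaussian errors]\label{ex}
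Let
\[
V_{i,t}=f_t(Z_{i,t})+\xi_{i,t},\qquad Y_{i,t}=\theta\,\eta(V_{i,t},Z_{i,t})+g_t(Z_{i,t})+\varepsilon_{i,t},
\]
where $|\theta|\le1$, the vectors $(Z_{i,t},\xi_{i,t},\varepsilon_{i,t})$ are i.i.d.\ standard normal, and $(f_t,g_t)$ is constant on each segment. The edge term $\theta\eta$ does not change over time.

Suppose $f_t$ and $g_t$ lie in a H\"older ball of order $s$. Suppose also that either $\eta(x,z)=x$ and $h$ is a Lipschitz function of $V$, or $h=\eta$ is bounded with bounded derivatives of all orders. Then $\E_t(U\mid Z=z)$ is a smooth function of $(f_t(z),g_t(z),z)$ whose derivatives are bounded on the relevant range, so it lies in a H\"older ball of order $s$. By the Leibniz rule, its product with the normal density lies in a ball of $B^s_{2,\infty}$. Hence (C1) holds for a fixed $K$, and (C2) and (C3) are immediate.
\end{example}

Our main result is the lower bound. A test $\Phi$ is any $[0,1]$-valued function of the data.

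\begin{theorem}[Lower bound]\label{thm:lower}
Let $h$ be a non-constant Lipschitz function of $V$, and let $K$ exceed a constant depending on $(s,p,h)$. For every $\epsilon>0$ there is $c>0$, depending only on $(\epsilon,s,p,h)$, such that, for all $N,T,M,L$ and every test $\Phi$,
\[
\inf_{P\in\mathcal P:\,|\Delta|\ge c\rho}\E_P\Phi\ \le\ \sup_{P\in\mathcal P_0}\E_P\Phi+\epsilon.
\]
This remains true when both classes are restricted to Example \ref{ex} with $\eta(x,z)=x$.
\end{theorem}

The theorem covers $h(V)=V$, and the functions $\sin(\omega V)$ and $\cos(\omega V)$, $\omega\ne0$, used by Shi, Zhou and Li (2021). In the least favorable models, the ordering of the nodes, the law of $Z$ and the error laws are all known, and the observations are independent. The next theorem shows that knowing these things does not improve the rate.

\begin{theorem}[Size and power]\label{thm:upper}
There is $C_0$, depending only on $(s,p,K,\varphi)$, such that, for all $N\ge2$, $T$, $M$, $L$ and any $h$,
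\[
\sup_{P\in\mathcal P}\E_P(\widehat\Delta-\Delta)^2\le C_0^2\rho^2.
\]
Hence the test that rejects when its $p$-value is below $\alpha$ has size at most $\alpha$ on $\mathcal P_0$, and has power at least $1-\alpha$ whenever $|\Delta|\ge2C_0\rho/\sqrt\alpha$.
\end{theorem}

As a benchmark, we record the boundary for known change points. It is the $M$-sample version of the classical rate, and is proved in the classical way.

\begin{prop}[Known change points]\label{prop}
Let $\rho_0$ be \eqref{eq:rate} with $S=1$. If the segments are known and $N\ge2$, a modification of $\widehat\Delta$ satisfies Theorem \ref{thm:upper} with $\rho_0$ in place of $\rho$. If there are $M$ known segments whose lengths differ by at most one, Theorem \ref{thm:lower} holds with $\rho_0$ in place of $\rho$.
\end{prop}

So a test can match the rate of an oracle that knows the change points, uniformly over the model, when $s<p/2$, when $L$ is comparable to $T/M$, or when $\rho$ is of parametric order. If $s\ge p/2$ and both $\Lambda$ and $\sqrt n\rho$ diverge, then $\rho/\rho_0\to\infty$ and no test can do so.

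The transition has the following informal explanation. To imitate an edge of strength $\theta$, each of $M$ bursts of length $\ell$ needs a squared amplitude of $b=\theta T/(M\ell)$. Smoothness allows such a burst about $b^{-\gamma}$ free parameters in $z$, and there are $T/\ell$ places where it could occur. The test must then guard against $M\theta^{-\gamma}\{T/(M\ell)\}^{1-\gamma}$ parameters. Shorter bursts increase this number exactly when $\gamma<1$. When $\gamma=1$, all durations contribute equally, which produces the logarithm.

\begin{corollary}\label{cor}
Let $N\ge2$ and $s>p/2$. The detection boundary is of order $(NT)^{-1/2}$ if and only if
\[
M=O\left\{(NT)^{1/2}(NL)^{2s/p-1}\right\}.
\]
With known change points, the corresponding condition is $M=O\{(NT)^{1-p/(4s)}\}$.
\end{corollary}

The two asymptotic directions now differ. If $N$ is at least of order $T^{p/(4s-p)}$, the mechanisms may change at every time point at no cost. If $N$ and $L$ are fixed, only $O(\sqrt T)$ changes are tolerated, whatever the value of $s>p/2$. For comparison, the optimal squared regression error on $M$ equal segments is of order $(M/n)^{2s/(2s+p)}$ (Stone, 1982). A product rate condition on the nuisance estimators can therefore hold uniformly only if $M=o(n^{1/2-p/(4s)})$, which is more restrictive than either threshold.

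Theorem \ref{thm:lower} uses a linear edge and finite smoothness. One might hope to pass $\sqrt T$ by targeting a nonlinear edge, or by assuming much smoother mechanisms. Our last result rules out both. Let $\mathcal V$ be the linear span of the functions $\cos(\omega^\top z)$ and $\sin(\omega^\top z)$, $\omega\in\R^p$. Call a class $\mathcal F$ \emph{absorbing} if, for each $f\in\mathcal V$, it contains $\lambda f$ for all sufficiently small $\lambda\ge0$. Examples are balls of any positive radius in a H\"older space of any order, or in the space of bounded analytic functions on a complex strip.

\begin{theorem}[Universality of the barrier]\label{thm:univ}
Fix $N$, an absorbing class $\mathcal F$, and a continuous function $\eta$ of at most polynomial growth. Let $\mathcal G(\theta)$ be the set of laws in Example \ref{ex} with $f_t,g_t\in\mathcal F$, at most $M$ segments, and $L=1$. If $M/\sqrt T\to\infty$, then, for every $a>0$ and every sequence of tests $\Phi_T$,
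\[
\limsup_{T\to\infty}\left\{\inf_{P\in\mathcal G(a/\sqrt T)}\E_P\Phi_T-\sup_{P\in\mathcal G(0)}\E_P\Phi_T\right\}\le0.
\]
\end{theorem}

The threshold is again exact. Suppose that $N\ge2$, that $\mathcal F$ is bounded in a H\"older norm of order $s>p/2$, and that $\eta$ depends on its first argument and is bounded with bounded derivatives of all orders. Take $h=\eta$. Then $\Delta_t=\theta\int\Var\{\eta(f_t(z)+\xi,z)\}q_t(z)^2dz$, and the integral is bounded away from zero by continuity and compactness. So Theorem \ref{thm:upper} detects $\theta=a/\sqrt T$ for large $a$ whenever $M=O(\sqrt T)$.

Two limitations remain. Our upper bound needs two subjects and a smooth density of $Z$. The lower bounds stay valid without these requirements, but we do not claim that they are then sharp.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

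Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A}, 50, 381--393.

Chamberlain, G. (2010). Binary response models for panel data: identification and information. \emph{Econometrica}, 78, 159--168.

Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Annals of Statistics}, 45, 923--958.

Hao, N., Niu, Y. S. and Xiao, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

Huang, B., Zhang, K., Zhang, J., Ramsey, J., Sanchez-Romero, R., Glymour, C. and Sch\"olkopf, B. (2020). Causal discovery from heterogeneous/nonstationary data. \emph{Journal of Machine Learning Research}, 21(89), 1--53.

Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

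Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

McDiarmid, C. (1989). On the method of bounded differences. In \emph{Surveys in Combinatorics}, 148--188. Cambridge University Press.

M\"uller, H.-G. and Stadtm\"uller, U. (1999). Discontinuous versus smooth regression. \emph{Annals of Statistics}, 27, 299--337.

Powell, J. L., Stock, J. H. and Stoker, T. M. (1989). Semiparametric estimation of index coefficients. \emph{Econometrica}, 57, 1403--1430.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections}, 2, 335--421.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics}, 3, 1305--1321.

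Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. \emph{Annals of Statistics}, 48, 3589--3618.

Shi, C., Zhou, Y. and Li, L. (2021). Testing directed acyclic graph via structural, supervised and generative adversarial learning. arXiv:2106.01474.

Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. \emph{Annals of Statistics}, 24, 2477--2498.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. \emph{Annals of Statistics}, 10, 1040--1053.

Viennet, G. (1997). Inequalities for absolutely regular sequences: application to density estimation. \emph{Probability Theory and Related Fields}, 107, 467--492.

Wieck-Sosa, M., Haddad, M. F. C. and Ramdas, A. (2025). The dynamic generalized covariance measure for conditional independence testing with nonstationary time series. arXiv:2504.21647.\par}

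\appendix
\section{Proofs}

The letter $C$ denotes constants that may change from line to line. They never depend on $N$, $T$, $M$, $L$, or the small constant $c_1\in(0,1]$ used below.

\subsection{Proof of Theorem \ref{thm:lower}}

We construct priors on null and alternative laws in Example \ref{ex}, with $\eta(x,z)=x$, whose mixtures are within $\epsilon$ in total variation. This gives the stated inequality. We use the second moment method (Ingster and Suslina, 2003). Step 1 reduces the problem to one response, and Step 2 expands the chi-square divergence. Step 3 treats changes at known times, by moment matching as in Shen et al.\ (2020). Steps 4 and 5 treat hidden bursts. They average over scales, as is done in lower bounds for adaptive testing (Spokoiny, 1996).

\step1 Let $\tau(x)=\E\{\xi h(x+\xi)\}$. This is the derivative of the Gaussian convolution of $h$, so it is continuous and not identically zero. After translating $V$, we may suppose that $\tau(0)\ne0$. In Example \ref{ex}, $\Delta_t=\theta\int\tau\{f_t(z)\}q_t(z)^2dz$. Hence $|\Delta|\ge\theta/C$ whenever $\max_t\|f_t\|_\infty$ is below a fixed small constant. In each construction below this holds for small $c_1$, so it suffices to hide an edge with $\theta$ of order $\rho$.

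Taking $f_t=g_t=0$ and $\theta=c_1n^{-1/2}$ gives a Kullback--Leibler divergence of $c_1^2/2$ from the null. This proves the bound with $n^{-1/2}$. It remains to prove it with $\rho_*=(MS/n^2)^{1/(2+\gamma)}$.

For $0<v<1/2$, put $\theta=v/\sqrt{1-v}\ge v$. The covariance matrix $\Sigma$ of $(\xi,\theta\xi+\varepsilon)$ has determinant one and trace $2+\theta^2$. Its eigenvalues are therefore $(1-v)^{-1}$ and $1-v$; let $\mathbf e_+$ and $\mathbf e_-$ be the respective unit eigenvectors. Given functions $\mu_1,\ldots,\mu_T$, specify the law of $(V,Y)$ given $Z$ at time $t$ by
\[
\text{null: }\ \mathcal N\{(1-v)^{-1/2}\mu_t(Z)\mathbf e_+,\,I_2\},\qquad
\text{alternative: }\ \mathcal N\{\mu_t(Z)\mathbf e_-,\,\Sigma\}.
\]
Both belong to Example \ref{ex}, with edge coefficients $0$ and $\theta$, and with $f_t$ and $g_t$ bounded multiples of $\mu_t$.

Let $R_+=\sqrt{1-v}\,(V,Y)\mathbf e_+$ and $R_-=(V,Y)\mathbf e_-$. Under the null, $R_+$ is $\mathcal N\{\mu_t(Z),1-v\}$ given $Z$, and $R_-$ is an independent standard normal variable. Under the alternative, their roles are exchanged. Draw $(\mu_t)$ from the same prior in both cases. The two mixtures then have the same chi-square divergence $\chi^2$ from the law under which all $(Z,R_+,R_-)$ are i.i.d.\ standard normal. By the triangle inequality, their total variation distance is at most $\sqrt{\chi^2}$.

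\step2 Let $\zeta$ be standard normal. By the generating function of the Hermite polynomials, the likelihood ratio of $\mathcal N(x,1-v)$ to $\mathcal N(0,1)$ has coefficients
\[
a_r(x)=\E(x+\sqrt{-v}\,\zeta)^r/\sqrt{r!}
\]
in the orthonormal Hermite basis. Thus $a_r$ is a polynomial of degree $r$ with the parity of $r$, $a_1(x)=x$, and $a_2(x)=(x^2-v)/\sqrt2$. For $r\ge1$, it has mean zero when $x\sim\mathcal N(0,v)$. Since $(\E|\zeta|^r)^{1/r}\le\sqrt r$ and $r!\ge(r/3)^r$,
\begin{equation}\label{eq:herm}
|a_r(x)|\le\omega(x)^{r/2},\qquad\omega(x)=6(x^2+v).
\end{equation}
Our priors will satisfy $\omega\{\mu_t(z)\}\le1/2$, and will be independent across certain time windows. Then $1+\chi^2$ is a product over the windows. Let $(\mu_t')$ be an independent copy of $(\mu_t)$. By Parseval's identity, the factor of one window is
\[
\E\prod_t\{1+G(\mu_t,\mu_t')\}^N\le\E\exp(\Xi),
\]
where $t$ runs over the window, and
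\[
\Xi=N\sum_tG(\mu_t,\mu_t'),\qquad G(\mu,\mu')=\sum_{r\ge1}\E_Z\big[a_r\{\mu(Z)\}a_r\{\mu'(Z)\}\big].
\]

We next define the random shapes. Take a smooth $\psi$ supported in $(-1,1)^p$ with $\sum_{y\in\mathbb Z^p}\psi(z-y)^2=1$ for all $z$. Let $r_0=\lceil\gamma\rceil+1$. Let $\sigma_y$, $y\in\mathbb Z^p$, be i.i.d., symmetric and finitely supported, with the same first $r_0$ moments as $\zeta$. Gauss--Hermite quadrature provides such a law. For $0<b\le1$, set
\[
\Psi_b(z)=\sqrt b\sum_y\sigma_y\,\psi(b^{-1/(2s)}z-y).
\]
Then $|\Psi_b|\le C\sqrt b$, and the H\"older norm of order $s$ of $\Psi_b$ is at most $C$. So the resulting laws satisfy (C1)--(C3). By additivity of cumulants, $\Psi_b(z)$ has the same first $r_0$ moments as $\mathcal N(0,b)$, for every $z$. Let $\mathcal C_y$ be the support of the $y$th summand. These sets have bounded overlap and volume at most $Cb^\gamma$, so
\begin{equation}\label{eq:cells}
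\sum_y\prob(Z\in\mathcal C_y)^2\le Cb^\gamma.
\end{equation}

We use the bounded differences inequality (McDiarmid, 1989) in the following form. If $X$ is a function of independent variables, and changing the $y$th one changes $X$ by at most $d_y$, then $\E\exp\{\lambda(X-\E X)\}\le\exp(\lambda^2\sum_yd_y^2/8)$ for all real $\lambda$. In our applications, it extends to countably many variables by dominated convergence.

\step3 Split time into $M$ windows whose lengths differ by at most one. Each has at least $L$ time points, and contains $m\le2n/M$ observations. Let $v=c_1(M/n^2)^{1/(2+\gamma)}$. In each window, let $\mu_t$ equal a single independent draw of $\Psi_v$.

Condition on $\mu'$. The terms of $G$ with $r\le r_0$ have mean zero, so \eqref{eq:herm} bounds the conditional mean of $G$ by $Cv^{r_0+1}\le Cv^{2+\gamma}$. Also by \eqref{eq:herm}, changing $\sigma_y$ changes $G$ by at most $Cv\,\prob(Z\in\mathcal C_y)$. With \eqref{eq:cells}, we obtain
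\[
\E\exp(\Xi)\le\exp(Cmv^{2+\gamma}+Cm^2v^{2+\gamma}).
\]
Hence $1+\chi^2\le\exp(Cn^2v^{2+\gamma}/M)\le\exp(Cc_1^2)$. This proves the lower bound with $\rho_0$, even when the segments are known. In particular, it proves the theorem for $\gamma>1$.

\step4 Now let $\gamma\le1$. By Step 1, we may assume that $\rho_*\ge2n^{-1/2}$. As $n\ge M\Lambda$, this gives $MS\ge4(M\Lambda)^{1-\gamma/2}$. It follows that $M\ge16\Lambda$ if $\gamma<1$, and $M\ge16\Lambda/(1+\log\Lambda)^2$ if $\gamma=1$. In both cases $M\ge3$. Put
\[
I=\begin{cases}\lfloor\log_2\Lambda\rfloor,&\gamma<1,\\ \lfloor(\log_2\Lambda)/2\rfloor,&\gamma=1,\end{cases}
\qquad S_I=\sum_{l=0}^I2^{l(1-\gamma)},\qquad\pi_l=\frac{2^{l(1-\gamma)}}{S_I}.
\]
Then $S_I\ge S/3$, and the preceding bounds on $M$ give $S2^{I\gamma}\le CM$.

Let $J=\lfloor(M-1)/2\rfloor\ge M/4$, and $m=n/J\ge2^I$. Split time into $J2^I$ intervals whose lengths differ by at most one. Each has at least $L$ points, because $J2^I\le M\Lambda$. Group them into $J$ windows of $2^I$ consecutive intervals. For $l=0,\ldots,I$, split each window into $2^l$ blocks of $2^{I-l}$ consecutive intervals. A block of level $l$ contains at most $2m2^{-l}$ observations.

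Let $v=c_1\rho_*$. Independently in each window, draw a level $l$ with probability $\pi_l$, a uniformly chosen block $B$ of that level, and a shape $\Psi_{v2^l}$. Set
\[
\mu_t=\mathbb I(t\in B)\,\Psi_{v2^l}.
\]
There are at most $2J+1\le M$ segments, each a union of the initial intervals. So (B2) holds for every draw.

Write $\mathcal E=m^2v^{2+\gamma}/S_I$ and $\nu=\sum_l\pi_l2^l$. Since $m^2v^{2+\gamma}\le16c_1^2S/M$ and $2^I\le m$,
\begin{equation}\label{eq:small}
\mathcal E\le Cc_1^2/M,\qquad(v2^I)^{2+\gamma}\le m^2v^{2+\gamma}2^{I\gamma}\le Cc_1^2.
\end{equation}
So $v2^I$ is as small as we wish, as Steps 1 and 2 require. Moreover, $1\le\nu\le m$ and $\nu\le2\cdot2^{I(2-\gamma)}/S_I$. Therefore,
\begin{equation}\label{eq:nu}
m^2v^4\nu\le2\mathcal E(v2^I)^{2-\gamma}\le2\mathcal E.
\end{equation}

\step5 We show that $\E\exp(\Xi)\le1+C\mathcal E$ for each window.

We first bound the mean. For every $t$ and $z$, the variable $\mu_t(z)$ is symmetric, has variance $\sum_l\pi_l2^{-l}v2^l=v$, and has fourth moment at most $Cv^2\nu$. Thus $\E a_r\{\mu_t(z)\}=0$ for $r=1,2,3$. For $r\ge4$, \eqref{eq:herm} gives $|\E a_r\{\mu_t(z)\}|\le C2^{-r/2}v^2\nu$. By independence of the two copies and \eqref{eq:nu},
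\[
\E\Xi\le Cmv^4\nu^2\le Cm^2v^4\nu\le C\mathcal E.
\]

Next write $\Xi=\Xi_1+\Xi_2$, where $\Xi_1$ collects the terms with $r=1$. Let $(l,B)$ and $(l',B')$ be the levels and blocks of the two copies. The blocks are either disjoint or nested. Given the levels, they meet with probability $2^{-\min(l,l')}$. By \eqref{eq:herm},
\begin{align*}
|\Xi_2|&\le CNv^2\sum_t\{1+2^l\mathbb I(t\in B)\}\{1+2^{l'}\mathbb I(t\in B')\}\\
&\le Cmv^2\{1+2^{\min(l,l')}\mathbb I(B\cap B'\ne\emptyset)\}=:\overline\Xi_2.
\end{align*}
By \eqref{eq:nu}, $\E\overline\Xi_2^2\le Cm^2v^4\nu\le C\mathcal E$. By \eqref{eq:small}, we always have
\[
\overline\Xi_2^2\le Cm^2v^44^I=Cm^2v^{2+\gamma}2^{I\gamma}(v2^I)^{2-\gamma}\le C.
\]

Finally, $\Xi_1=N|B\cap B'|\,\E_Z\{\Psi_{v2^l}(Z)\Psi'_{v2^{l'}}(Z)\}$. Suppose that $l\le l'$; the other case is symmetric. Condition on both levels, both blocks, and $\Psi'_{v2^{l'}}$. Then $\Xi_1$ is a centered linear form in the $\sigma_y$. By \eqref{eq:cells}, it is sub-Gaussian with variance proxy
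\begin{align*}
\varsigma^2&=C(m2^{-l'})^2(v2^l)(v2^{l'})(v2^l)^\gamma\,\mathbb I(B\cap B'\ne\emptyset)\\
&=Cm^2v^{2+\gamma}2^{l(1+\gamma)-l'}\,\mathbb I(B\cap B'\ne\emptyset).
\end{align*}
By \eqref{eq:small}, $\varsigma^2\le C$. Averaging over the blocks and the levels gives
\[
\E\varsigma^2\le Cm^2v^{2+\gamma}\sum_{l\le l'}\pi_l\pi_{l'}2^{l\gamma-l'}
=\frac{Cm^2v^{2+\gamma}}{S_I^2}\sum_{l'=0}^I2^{-l'\gamma}\sum_{l\le l'}2^l\le C\mathcal E.
\]

Since $\varsigma$ is bounded, the conditional expectations of $\exp|\Xi_1|$ and $\Xi_1^2\exp|\Xi_1|$ are at most $C$ and $C\varsigma^2$, respectively. The variable $\overline\Xi_2$ is bounded and depends only on the levels and blocks. Using $\exp(x)\le1+x+x^2\exp|x|$, we conclude that
\[
\E\exp(\Xi)\le1+\E\Xi+C\,\E(\varsigma^2+\overline\Xi_2^2)\le1+C\mathcal E.
\]
Multiplying over the $J$ windows and applying \eqref{eq:small} gives $1+\chi^2\le\exp(Cc_1^2)$. Taking $c_1$ small finishes the proof. \eop

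\subsection{Proof of Theorem \ref{thm:upper}}

Step 1 computes the mean of $\widehat\Delta$, Step 2 bounds its bias, and Steps 3 and 4 bound its variance.

\step1 Define
\begin{align*}
2b_r(t,t')={}&\langle F_t^{AY},D_r*F_{t'}^1\rangle+\langle F_t^1,D_r*F_{t'}^{AY}\rangle\\
&-\langle F_t^A,D_r*F_{t'}^Y\rangle-\langle F_t^Y,D_r*F_{t'}^A\rangle.
\end{align*}
This depends on $t$ and $t'$ only through their segments. The Fourier transforms of $D_r$ and $D_{r'}$ have zero product when $|r-r'|\ge2$, and $\sum_rD_r*F=F$ in $L_2$. So (C1) gives $|b_r|\le C4^{-rs}$, and
\[
\sum_{r\ge0}b_r(t,t)=\int(F_t^{AY}F_t^1-F_t^AF_t^Y)=\Delta_t.
\]
The subjects are independent, and the rows of $W_r$ sum to one. Hence, with time indices taken modulo $T$,
\[
\E\widehat\Delta-\Delta=\frac1T\sum_{r\le R}\delta_r-\frac1T\sum_t\sum_{r>R}b_r(t,t),
\]
where
\[
\delta_r=\sum_uw_{\ell_r}(u)\sum_t\{b_r(t,t+u)-b_r(t,t)\}.
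\]
By the choice of $R$, the part with $r>R$ is at most $C\rho$ in absolute value.

\step2 Let $T_r$ be the total length of the segments shorter than $\ell_r$. We claim that
\begin{equation}\label{eq:bias}
|\delta_r|\le C4^{-rs}T_r.
\end{equation}
Suppose first that $T_r=0$, and let $u<\ell_r$. A shift by $u$ moves exactly the last $u$ points of each segment into the next segment on the circle. The inner sum in $\delta_r$ is thus proportional to $u$, and $\delta_r=0$ by \eqref{eq:w}. If $T_r=T$, then \eqref{eq:bias} is immediate. Otherwise, assign each point of a short segment to the nearest preceding long segment on the circle, and redefine $b_r$ accordingly. This alters at most $2T_r$ terms of each inner sum, and the new value of $\delta_r$ is zero by the first case. Since $\sum_u|w_{\ell_r}(u)|\le4$, \eqref{eq:bias} follows.

Now take a segment of length $x\ge L$. If $x<\ell_r$, then $x<4^{rs}\rho T/M$. Summing a geometric series gives $x\sum_{r:\ell_r>x}4^{-rs}\le C\rho T/M$. There are at most $M$ segments, so $\sum_r|\delta_r|\le C\rho T$. Therefore $|\E\widehat\Delta-\Delta|\le C\rho$.

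\step3 Expanding the product in $\widehat\Delta$ gives four U-statistics over pairs of trajectories. Up to a factor $\pm1/2$, their kernels have the form
\[
H(O,O')=\frac1T\sum_{t,t'}\kappa_{t,t'}(Z_t-Z_{t'}')\,U_t\widetilde U_{t'}',\qquad U,\widetilde U\in\{1,A,Y,AY\}.
\]
Let $H_1$ and $H_2$ be the conditional expectations of $H$ given $O$ and given $O'$, and let $\overline H=H-H_1-H_2+\E H$. By Hoeffding's decomposition, each U-statistic has variance at most
\[
C\{(\Var H_1+\Var H_2)/N+\E\overline H^2/N^2\}.
\]
Take $\lambda_t$ from Lemma \ref{lem}, and put $Q_t^U(z)=q_t(z)\E_t\{\lambda_t(O_t)U^2\mid Z=z\}$. The conditional Cauchy--Schwarz inequality and (C2) give $\|Q_t^U\|_2^2\le K\E\lambda_t^2\le C$.

We have $H_1=T^{-1}\sum_tU_t\Gamma_t(Z_t)$, where $\Gamma_t=\sum_r\sum_{t'}W_r(t,t')D_r*F_{t'}^{\widetilde U}$. By (C2), each $F=F_{t'}^{\widetilde U}$ is bounded by $K$. Since $\|D_r\|_1\le C$,
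\[
\|D_r*F\|_4\le\|D_r*F\|_2^{1/2}\|D_r*F\|_\infty^{1/2}\le C2^{-rs/2}.
\]
The absolute row and column sums of $W_r$ are at most four, so $\|\Gamma_t\|_4\le C$. Lemma \ref{lem} now gives
\[
\Var H_1\le T^{-2}\sum_t\int\Gamma_t^2Q_t^U\le C/T,
\]
and $H_2$ is handled in the same way. By the second part of Lemma \ref{lem} and Young's inequality,
\[
\E\overline H^2\le\frac1{T^2}\sum_{t,t'}\iint\kappa_{t,t'}(z-z')^2Q_t^U(z)Q_{t'}^{\widetilde U}(z')\,dz\,dz'
\le\frac C{T^2}\sum_{t,t'}\|\kappa_{t,t'}\|_2^2.
\]
The Fourier supports of the $D_r$ have bounded overlap, and $\|D_r\|_2^2\le C2^{rp}$. Hence
\begin{equation}\label{eq:var}
\Var\widehat\Delta\le\frac Cn+\frac C{n^2}\sum_{r\le R}2^{rp}\sum_{t,t'}W_r(t,t')^2.
\end{equation}

\step4 Let $x_r=(4^{rs}\rho)^{-1}$. For $r\le R$, this is a geometric sequence of numbers no smaller than one, and $2^{rp}=(\rho x_r)^{-\gamma}$. By \eqref{eq:w}, $\sum_{t,t'}W_r(t,t')^2\le16T/\ell_r\le16M\min(\Lambda,x_r)$. Furthermore,
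\[
\sum_{r\le R}x_r^{-\gamma}\min(\Lambda,x_r)=\sum_{1\le x_r\le\Lambda}x_r^{1-\gamma}+\Lambda\sum_{x_r>\Lambda}x_r^{-\gamma}\le CS.
\]
So \eqref{eq:var} is at most $C/n+CMS\rho^{-\gamma}/n^2\le C\rho^2$. Together with Step 2, this proves the risk bound. The statements on size and power follow from Markov's inequality. \eop

\subsection{Proofs of Proposition \ref{prop} and Corollary \ref{cor}}

The lower bound in Proposition \ref{prop} is given by Steps 1--3 of the proof of Theorem \ref{thm:lower}. For the upper bound, define $R$ using $\rho_0$. Let $W_r(t,t')=1/x$ when $t$ and $t'$ lie in a common segment of length $x$, and zero otherwise. Only the frequencies $r>R$ then contribute to the bias, which is at most $C\rho_0$. Since $\sum_{t,t'}W_r(t,t')^2\le M$, \eqref{eq:var} bounds the variance by $C/n+CM\rho_0^{-\gamma}/n^2\le C\rho_0^2$.

For the corollary, $\rho=O(n^{-1/2})$ if and only if $MS=O(n^{1-\gamma/2})$. Substituting $S=\{n/(MNL)\}^{1-\gamma}$ and $S=1$ gives the two conditions. \eop

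\subsection{Proof of Theorem \ref{thm:univ}}

Step 1 shows that the score of the edge lies in the closed span of the scores of rare bursts. Arguments of this zero-information type are familiar in panel data models (Chamberlain, 2010). Step 2 turns the approximation into two priors, and Step 3 counts their change points.

\step1 Let $P_*$ be the law of one time slice $(Z_i,V_i,Y_i)_{i\le N}$ under which all coordinates are independent standard normal. For bounded Borel functions $f$ and $g$, the null model with these mechanisms has likelihood ratio
\[
\mathcal L_{f,g}=\prod_{i=1}^N\exp\left\{f(Z_i)V_i+g(Z_i)Y_i-\frac{f(Z_i)^2+g(Z_i)^2}2\right\}.
\]
Let $\mathcal S_\eta=\sum_i\eta(V_i,Z_i)Y_i$. We claim that $\mathcal S_\eta$ lies in the closed linear span in $L_2(P_*)$ of $\{\mathcal L_{f,g}-1:f,g\in\mathcal F\cap\mathcal V\}$. Let $H\in L_2(P_*)$ be orthogonal to this set. We must show that $H\perp\mathcal S_\eta$.

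For $f,g\in\mathcal V$, the map $\lambda\mapsto\E\{H(\mathcal L_{\lambda f,\lambda g}-1)\}$ is entire. It vanishes for small $\lambda\ge0$, and hence at $\lambda=1$. Every bounded Borel function is the almost everywhere limit of a uniformly bounded sequence in $\mathcal V$, as one sees by taking Fej\'er means on growing cubes and passing to a subsequence. By dominated convergence, $H\perp\mathcal L_{f,g}-1$ for all bounded Borel $f$ and $g$.

Fix real numbers $x,y$ and a Borel set $B\subseteq\R^p$. Split $B$ into sets $B_1,\ldots,B_m$ of equal normal probability. With $\chi_i=\exp\{xV_i+yY_i-(x^2+y^2)/2\}-1$,
\[
\sum_{l=1}^m\left(\mathcal L_{x\mathbb I_{B_l},\,y\mathbb I_{B_l}}-1\right)=\sum_{l=1}^m\left[\prod_i\{1+\mathbb I_{B_l}(Z_i)\chi_i\}-1\right].
\]
This equals $\sum_i\mathbb I_B(Z_i)\chi_i$ unless two of the $Z_i$ fall in the same $B_l$, an event of probability at most $N^2/m$. The difference is always bounded by $\prod_i(1+|\chi_i|)\in L_2(P_*)$. Letting $m\to\infty$ gives $H\perp\sum_i\mathbb I_B(Z_i)\chi_i$. Differentiating in $y$ at zero gives $H\perp\sum_i\mathbb I_B(Z_i)\exp(xV_i)Y_i$.

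The functions $\mathbb I_B(Z)\exp(xV)$ span a dense subspace of the square-integrable functions of a standard normal $(V,Z)$. Moreover, $\E\mathcal S_\eta^2=N\E\eta^2$ for every such function $\eta$. Hence $H\perp\mathcal S_\eta$, which proves the claim.

\step2 Fix $\epsilon>0$. By Step 1, there are finitely many pairs $(f^{(l)},g^{(l)})$ of functions in $\mathcal F\cap\mathcal V$, with likelihood ratios $\mathcal L_l$, and real numbers $c_l$, such that
\[
\Big\|\mathcal S_\eta-\sum_lc_l(\mathcal L_l-1)\Big\|_{L_2(P_*)}\le\epsilon.
\]
None of these depends on $T$. Write $c_l=c_l^+-c_l^-$ for the positive and negative parts, and let $\theta=a/\sqrt T$. Independently for each $t$, the null prior sets $(f_t,g_t)=(f^{(l)},g^{(l)})$ with probability $\theta c_l^+$, and $(f_t,g_t)=(0,0)$ with the remaining probability. The alternative prior does the same with $c_l^-$, and includes the edge $\theta\eta$ at all times.

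As $\eta$ has polynomial growth, there is a bounded $\widetilde\eta$ with $\E(\eta-\widetilde\eta)^2\le\epsilon^2/N$ under each of the finitely many laws of $(V,Z)$ involved. Replacing $\eta$ by $\widetilde\eta$ changes each alternative law by at most $a^2\epsilon^2/2$ in Kullback--Leibler divergence. By Pinsker's inequality, it changes the alternative mixture by at most $a\epsilon/2$ in total variation.

After this replacement, the slices are i.i.d.\ under each mixture. Their densities with respect to $P_*$ are
\[
p_0=1+\theta\sum_lc_l^+(\mathcal L_l-1),\qquad
p_1=1+\theta\mathcal S_{\widetilde\eta}+\theta\sum_lc_l^-(\mathcal L_l-1)+o(\theta).
\]
The remainder is $o(\theta)$ in $L_2(P_*)$, because $\widetilde\eta$, $f^{(l)}$ and $g^{(l)}$ are bounded. Thus $\|p_1-p_0\|_{L_2(P_*)}\le2\epsilon\theta+o(\theta)$, and $p_0\ge1/2$ for large $T$. The chi-square divergence between the two mixtures is therefore at most
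\[
\{1+8\epsilon^2\theta^2+o(\theta^2)\}^T-1\longrightarrow\exp(8a^2\epsilon^2)-1.
\]

\step3 Under either prior, the expected number of segments is at most $1+2a\sqrt T\sum_l|c_l|=o(M)$. By Markov's inequality, the priors give probability tending to one to $\mathcal G(0)$ and $\mathcal G(a/\sqrt T)$, respectively. So the limit superior in the theorem is at most $a\epsilon/2+\{\exp(8a^2\epsilon^2)-1\}^{1/2}$. Letting $\epsilon\to0$ finishes the proof. \eop

\subsection{An auxiliary lemma}

The first part of the following lemma is the variance inequality of Viennet (1997). We include its short proof because we need it without stationarity.

\begin{lemma}\label{lem}
Let $O$ and $O'$ be i.i.d.\ trajectories satisfying (C3). There are functions $\lambda_t\ge1$ with $\E\lambda_t(O_t)^2\le C$ such that, for all square-integrable $\phi_t$,
\[
\Var\sum_t\phi_t(O_t)\le\sum_t\E\{\lambda_t(O_t)\phi_t(O_t)^2\}.
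\]
Moreover, let $H=\sum_{t,t'}\phi_{t,t'}(O_t,O_{t'}')$ with square-integrable terms, and let $\overline H=H-\E(H|O)-\E(H|O')+\E H$. Then
\[
\E\overline H^2\le\sum_{t,t'}\E\{\lambda_t(O_t)\lambda_{t'}(O_{t'}')\phi_{t,t'}(O_t,O_{t'}')^2\}.
\]
\end{lemma}

\noindent\textit{Proof}: Let $P_t$ and $P_{t,t'}$ be the laws of $O_t$ and $(O_t,O_{t'})$. For $t\ne t'$, the measure $|P_{t,t'}-P_t\otimes P_{t'}|$ is bounded by $P_{t,t'}+P_t\otimes P_{t'}$. Its first marginal therefore has a density $\lambda_{t,t'}\le2$ with respect to $P_t$, and $\E\lambda_{t,t'}\le2\beta(|t-t'|)$. Integrating $|\phi_t\phi_{t'}|\le(\phi_t^2+\phi_{t'}^2)/2$ against this measure gives
\[
|\Cov(\phi_t,\phi_{t'})|\le\{\E(\lambda_{t,t'}\phi_t^2)+\E(\lambda_{t',t}\phi_{t'}^2)\}/2.
\]
The first inequality follows with $\lambda_t=1+\sum_{t'\ne t}\lambda_{t,t'}$. Since $\E(\lambda_{t,t'}\lambda_{t,t''})\le4\beta\{\max(|t-t'|,|t-t''|)\}$, we have $\E\lambda_t^2\le C\{1+\sum_uu\beta(u)\}\le C$.

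Given $O'$, the variable $\overline H$ is the centered sum of the functions
\[
\phi_t(O_t)=\sum_{t'}\big[\phi_{t,t'}(O_t,O_{t'}')-\E\{\phi_{t,t'}(O_t,O_{t'}')\mid O_t\}\big].
\]
The first inequality then gives $\E\overline H^2\le\sum_t\E\{\lambda_t(O_t)\phi_t(O_t)^2\}$. Given $O_t$, each $\phi_t(O_t)$ is a centered sum along the trajectory $O'$. Applying the first inequality again proves the second. \eop

\end{document}
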